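# Splines without Volatility Feedback: Sharp Limits for the ARCH Sieve

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how well the log-variance of a nonparametric GARCH(1,1) process with Gaussian innovations can be approximated by $N$ tensor-product B-splines of lagged returns, when lags, knots and terms are chosen freely. For bounded links that stay away from zero, are Hölder of order $s\ge1$, and contract in the lagged variance with constant $D<1$, the worst-case root mean squared error is $\exp\{-(s+o(1))\sqrt{2\log(1/D)\log N}\}$. The same formula holds for sums of $N$ products of arbitrary univariate functions, if smoothness is required in the variance argument only. We also give a spline-GARCH model with one non-zero spline coefficient for which sums of products attain no polynomial rate. In this model, boosting on lagged returns with polynomially many iterations has an excess likelihood risk that decays more slowly than every power of the sample size.

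**Keywords:** ARCH sieve; B-splines; Boosting; GARCH model; Lower bounds; Tensor rank

## 1 Introduction

A volatility forecast can use the distant past in two ways. It can feed its own previous value back, as in a GARCH model, or it can take many lagged returns as predictors, as in an ARCH model. The second way is easier to analyse, since the predictors are observed and the fitting criterion can be made convex. It may also seem to lose little. Under contraction, accuracy $\epsilon$ needs only about $\log(1/\epsilon)$ lags, and one may hope that sparse selection copes with so modest a dimension.

Both ways appear in Audrino and Bühlmann (2009). Their model expands the log-variance in B-splines of the lagged return and the lagged variance. Their consistency theorem concerns boosting in an ARCH($p$) model with a fixed tensor-product basis, and they connect the two by observing that larger bases and more lags can approximate GARCH(1,1) dynamics. We determine how far this connection can be pushed.

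Our first result is the worst-case error of the best $N$-term approximation over bounded, contractive Hölder links with Gaussian innovations, including the constant in the exponent. Selection from B-splines with free knots improves the exponent of the full tensor-product basis by a factor of at least $\sqrt{2s}$, but it does not reach a polynomial rate. Our second result shows that the obstruction already occurs within the finite-dimensional model of Audrino and Bühlmann. For linear GARCH(1,1), a sum of $N$ products achieves error $O(e^{-c\sqrt N})$. After one suitably placed spline term is added, however small its coefficient, the best error is $\exp\{-\Theta(\sqrt{\log N})\}$. This lower bound allows arbitrary factors, so it also covers sums of regression trees and Gaussian kernel expansions for the log-variance.

Methods that use the recursive structure behave differently. Following the algorithm of Bühlmann and McNeil (2002), Meister and Kreiss (2016) and Deng et al. (2026) obtained nearly minimax polynomial rates under smoothness, contraction and further regularity conditions. Their lower bounds apply to all estimators and hence do not measure the cost of omitting the feedback. Pan et al. (2024) found that the class of all Lipschitz systems with exponentially fading memory has metric entropy on the scale $\exp\{c\log^2(1/\epsilon)\}$. That class is much larger than our class of smooth links, whose members are each described by one bivariate Hölder function, and our lower bounds do not come from counting.

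The closest work we know is on tensor formats. Cohen et al. (2016) and Khrulkov et al. (2018) showed that generic hierarchical or recurrent tensor networks have exponentially large canonical rank, and we borrow their device of separating odd from even coordinates. Those results give no rate of approximation for a specified system. Here the state is scalar, the recursion is time-homogeneous and contractive, and the error is measured under the law of the process itself. To our knowledge, neither the rates nor the example below were known.

## 2 The model

We consider strictly stationary solutions of

$$X_t=\sigma_tZ_t,\qquad \sigma_t^2=f(X_{t-1},\sigma_{t-1}^2)\qquad(t\in\mathbb Z),\tag{2.1}$$

where $f:\mathbb R\times\mathbb R^+\to\mathbb R^+$ is measurable and $Z_t$ is standard normal and independent of $\{X_u,\sigma_{u+1};\,u<t\}$. The link always satisfies

$$|f(x,v)-f(x,v')|\le D|v-v'|\quad\text{for some }0<D<1,\tag{2.2}$$

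and we write $d=\log(1/D)$. By (2.2), $\sigma_t^2$ is a function of the past returns and is their conditional variance forecast, $\sigma_t^2=\mathrm{Var}(X_t\mid X_u,\,u<t)$.

The Hölder norm $\|\cdot\|_{C^s}$ controls the derivatives of order below $s$, together with the Hölder constants of exponent $s-\lceil s\rceil+1$ of the highest ones. Thus $s=1$ means Lipschitz. Fix $D$, $s\ge1$, a radius $H$, and a compact interval $I\subset(0,\infty)$ with 1 in its interior. We use the following conditions.

**(A1)** $f$ takes values in $I$ and satisfies (2.2).

**(A2)** $\|f(x,\cdot)\|_{C^s}\le H$ for every $x$.

**(A3)** $\|f\|_{C^s}\le H$ as a function of both arguments.

Let $\mathcal F^{s}$ be the class defined by (A1)–(A2), and $\mathcal F^{s,s}$ the class defined by (A1)–(A3). Under (A1), $(\sigma_t^2)$ is a Feller chain on a compact set, so a stationary solution exists. Our bounds hold for every stationary solution, and no mixing condition is needed.

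## 3 The ARCH sieve and its properties

The ARCH($p$) model in formula (3.6) of Audrino and Bühlmann (2009) represents the log-variance as

$$\sum_{j_1,\dots,j_p=1}^k\beta_{j_1,\dots,j_p}B_{j_1}(X_{t-1})\cdots B_{j_p}(X_{t-p}),\tag{3.1}$$

where $B_1,\dots,B_k$ are the B-splines of some order $r\ge1$ on one knot sequence. Boosting selects one product per iteration. To cover every selection rule, we consider all functions

$$g=\sum_{m=1}^Nc_m\prod_{j=1}^pu_{m,j}(X_{t-j}),\qquad p\in\mathbb N\text{ arbitrary}.\tag{3.2}$$

Let $\mathcal P_N$ be the set of these functions with measurable factors $u_{m,j}$. Let $\mathcal B_N\subset\mathcal P_N$ be the subset in which each factor is a constant or a B-spline of order $r$ with its own knots. There is no restriction on the coefficients.

Started from zero, $N$ boosting iterations in (3.1) give an element of $\mathcal B_N$, whatever $k$ and $p$ are. An ensemble of axis-parallel trees with $N$ leaves in total belongs to $\mathcal P_N$, as does an expansion in $N$ translates of a product kernel. For a set $\mathcal G$ of forecasts, put

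$$e(f,\mathcal G)=\inf_{g\in\mathcal G}\big(\mathbb E[(\log\sigma_t^2-g)^2]\big)^{1/2}.$$

### 3.1 The worst-case rate

**Theorem 1.** *Fix $s\ge1$, $0<D<1$, $r\ge1$ and $H\ge H_0$, where $H_0$ depends only on $s$ and $I$. In model (2.1), as $N\to\infty$,*

$$\text{(i)}\qquad\sup_{f\in\mathcal F^{s,s}}e(f,\mathcal B_N)=\exp\{-(s+o(1))\sqrt{2d\log N}\},$$

$$\text{(ii)}\qquad\sup_{f\in\mathcal F^{s}}e(f,\mathcal P_N)=\exp\{-(s+o(1))\sqrt{2d\log N}\}.$$

Appendix A contains the proof. The constant can be understood as follows. An $s$-smooth link may oscillate in the lagged variance with frequency $\lambda$ and amplitude $\lambda^{-s}$. Seen from $j$ steps earlier, this oscillation has frequency $\lambda D^j$. A sum of products must resolve all these lags at once, which takes about

$$\prod_{j:\,\lambda D^j\ge1}\lambda D^j\approx\exp\{(\log\lambda)^2/(2d)\}$$

terms. The upper bound shows that repeated oscillations at different lags are no worse than a single one. The order of the splines does not affect the constant.

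### 3.2 Comparison with the full basis

**Proposition 1.** *Under the conditions of Theorem 1, let $\mathcal S$ be the linear space (3.1), with $k^p\le N$. Then, uniformly in $k$, $p$ and the knots,*

$$\sup_{f\in\mathcal F^{s,s}}e(f,\mathcal S)\ge\exp\{-(1+o(1))\sqrt{sd\log N}\}.$$

This is proved in Appendix B. Comparing with Theorem 1(i), selection with free knots multiplies the exponent by at least $\sqrt{2s}$. Sparsity is therefore useful, although the error remains larger than every power of $1/N$.

## 4 An example with one spline coefficient

The links used for the lower bounds in Theorem 1 change with $N$. We now consider a single link,

$$f_\gamma(x,v)=(\omega+\alpha x^2+\beta v)\exp\{\gamma B(x)\tilde B(v)\},\tag{4.1}$$

with $\omega,\alpha,\beta>0$ and $\alpha+\beta<1$. Here $B$ is a quadratic B-spline with simple knots, the largest of which is 0. The function $\tilde B$ is a linear B-spline with knots $0<t_0<t_1<t_2$, and

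$$t_1>v_*:=\omega/(1-\beta).$$

Since $v_*$ is the lower endpoint of the GARCH variance, this only asks that the peak of $\tilde B$ can be reached.

The link (4.1) is model (2.4) of Audrino and Bühlmann (2009) with one spline term, which acts after negative returns as a local leverage effect. Condition (2.2) holds for small $|\gamma|$. Moreover $f_\gamma(x,v)\le C+\alpha x^2+\beta v$. By the usual drift argument, stationary solutions exist and satisfy $\mathbb E\sigma_t^2<\infty$.

### 4.1 Approximation

We call $g_0=\log(c_0+\sum_{j\ge1}c_jX_{t-j}^2)$ a *parametric start* if $c_0>0$ and the $c_j$ are non-negative and summable. Examples are zero and the logarithm of any GARCH(1,1) filter with variance coefficient below one.

**Theorem 2.** *Consider model (2.1) with link (4.1).*

*(i) If $\gamma=0$, then $e(f_0,\mathcal P_N)\le Ce^{-c\sqrt N}$.*

*(ii) If $\gamma\ne0$ and (2.2) holds, then $e(f_\gamma,\mathcal P_N)\le Ce^{-c\sqrt{\log N}}$. Conversely, for all $N\ge2$, all $g\in\mathcal P_N$ and every parametric start $g_0$,*

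$$\mathbb E|\log\sigma_t^2-g_0-g|\ge e^{-C\sqrt{\log N}}.\tag{4.2}$$

*The positive constants $c,C$ depend only on the process.*

The proof, in Appendix C, uses two features of the spline term. Its kink at $t_1$ contains all high frequencies with polynomially small amplitude. Its dependence on $x$ makes the persistence $\partial_vf$ vary with the return, which couples neighbouring lags.

### 4.2 Consequences for boosting

Let $\mathcal R(g)$ be the expected Gaussian negative log-likelihood of the log-variance forecast $g$, minus that of $\log\sigma_t^2$. As in Audrino and Bühlmann (2009), an estimated forecast is evaluated on an independent copy of the process.

**Corollary 1.** *In the setting of Theorem 2(ii), fix $A>0$. Let $\hat g_T$ be computed from $T\ge2$ observations, and suppose that it is a parametric start plus an element of $\mathcal P_N$ with $N\le T^A$. Then, for a constant $C_A$ and for every sample,*

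$$\mathcal R(\hat g_T)\ge\exp\{-C_A\sqrt{\log T}\}.$$

*Proof.* We have $\mathcal R(g)=\frac12\mathbb E\phi(g-\log\sigma_t^2)$ with $\phi(u)=u+e^{-u}-1$. The function $\phi$ is convex, and $\phi(u)\ge\phi(|u|)\ge\min(u^2,1)/3$. Jensen's inequality and (4.2) give the claim. □

The corollary allows lags, knots, step sizes and the stopping iteration to depend on the data in any way. Even with the true distribution known, excess risk $\epsilon$ requires at least $\exp\{c\log^2(1/\epsilon)\}$ products as $\epsilon\to0$.

## 5 Conclusions

The ARCH($p$) route to a theory for spline-GARCH has a precise limit. Over the classes of Theorem 1, accuracy $\epsilon$ costs

$$N=\exp\Big\{(1+o(1))\frac{\log^2(1/\epsilon)}{2s^2\log(1/D)}\Big\}$$

terms in the worst case. The cost is of the same form, with an undetermined constant, in the four-parameter model (4.1). By contrast, a uniform error $\epsilon$ in the link changes a recursively computed variance by at most $\epsilon/(1-D)$. This supports the use of lagged volatility as a predictor.

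Our lower bounds concern forecasts of the form (3.2). They do not apply to the practical algorithm of Audrino and Bühlmann (2009), which feeds fitted volatilities back, or to general neural networks. We have not determined the rate for arbitrary factors over the jointly smooth class $\mathcal F^{s,s}$, for which Theorem 1 gives only an upper bound.

## A Proof of Theorem 1

Constants $c,C$ may change between lines. They may depend on the model and on fixed auxiliary parameters, but not on $L$, $\lambda$ or $N$.

### A.1 Upper bounds

Let $L$ be large, $p=\lceil L/d\rceil$ and $x_j=X_{t-j}$. By (A1), the function

$$G(x_1,\dots,x_p)=\log f(x_1,f(x_2,\dots,f(x_p,1)\dots))$$

differs from $\log\sigma_t^2$ by at most $Ce^{-L}$. We approximate $G$ to the same accuracy.

In case (i) it suffices to approximate $G$ uniformly on $[-L,L]^p$ by a linear combination of indicators of boxes in this cube. Indeed, the complement of the cube has probability at most $2pe^{-cL^2}$, and $G$ is bounded. Also, the indicator of an interval is a bounded almost-everywhere limit of sums of $r$ B-splines: let $r$ knots approach each endpoint. Passing from boxes to B-splines thus multiplies the number of terms by $r^p=e^{O(L)}$.

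**The case $s=1$.** In case (i), round $x_j$ to a grid of mesh $e^{-L}D^{-j}/p$. The error is $O(e^{-L})$, because $G$ is $CD^j$-Lipschitz in $x_j$.

In case (ii), instead round the variance passed to $f(x_j,\cdot)$ to a grid in $I$ of at most that mesh. The error is again $O(e^{-L})$. The event that a given sequence of rounded variances occurs imposes a separate condition on each return, so its indicator is a product.

In both cases the number of terms is at most $e^{O(L\log L)}\prod_{j\le p}e^LD^j=\exp\{L^2/(2d)+O(L\log L)\}$, as required.

**The case $s>1$.** Fix $D<\theta<1$ and $1<\tau<\tau'<s$.

*Step 1: periodization.* Choose a smooth, positive, periodic function $P_2$ with $|P_2'|\le1$ that is the identity on $I$. Replace $f(x,v)$ by $f(x,P_2(v))$. In case (i), also replace $x$ by $LP_1(x/L)$, where $P_1$ is smooth, periodic and the identity on $[-1,1]$. Then rescale $x$ by a constant so that $|\partial_xf|\le D$. Apart from this rescaling, $G$ is unchanged on the relevant domain.

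The *active* variables are $(x,v)$ in case (i), and $v$ alone in case (ii), where $x$ is a parameter. In the active variables, $f$ has $C^s$ norm $O(1)$, first derivatives bounded by $D$, and periods $O(L)$. The period in $v$ is fixed.

A trigonometric polynomial has *degree* $n$ if its angular frequencies satisfy $|\xi|_\infty\le n$. We write $\|\cdot\|$ for the supremum norm. For a univariate $\psi$ of degree $n$ we use Bernstein's inequalities

$$\|\psi'\|\le n\|\psi\|,\qquad|\psi(z)|\le e^{n|\operatorname{Im}z|}\|\psi\|.$$

Fix $D/\theta<\vartheta<1$. Take a smooth, even function with values in $[0,1]$ that equals 1 for $|\xi|_\infty\le\vartheta$ and 0 for $|\xi|_\infty\ge1$. Let $S_m$ be the Fourier multiplier in the active variables given by this function at $\xi/m$. It is convolution with a rescaled Schwartz kernel of integral one whose higher moments vanish. Hence the $S_m$ are uniformly bounded, and $\|h-S_mh\|\le C_am^{-a}\|h\|_{C^a}$ for each $a>0$.

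*Step 2: composition.* Put $n_\ell=e^{\sqrt L}\theta^{-\ell}$ for $\ell\ge0$. The following estimate is of the paracomposition type introduced by Alinhac (1986).

**Lemma 1.** *For large $L$, if $\psi$ has degree $n\ge n_0$ and $m\ge\theta n$, then*

$$\|\psi\circ f-S_m(\psi\circ f)\|\le Cnm^{-\tau'}\|\psi\|.$$

*Proof.* Let $\mu=m^{\tau'/s}$ and $\tilde f=S_\mu f$. Then $\|\psi\circ f-\psi\circ\tilde f\|\le Cnm^{-\tau'}\|\psi\|$, so it suffices to treat $\psi\circ\tilde f$.

The first derivatives of $\tilde f$ are bounded by $D'=D+C\mu^{1-s}$. Its $k$th derivative in any one active variable is therefore bounded by $D'\mu^{k-1}$. Choose $\eta>0$ with $De^\eta<\theta\vartheta$. By Taylor expansion, shifting one variable by $\pm i\eta/\mu$ gives $|\operatorname{Im}\tilde f|\le D'e^\eta\eta/\mu$.

Suppose $|\xi|_\infty\ge\vartheta m$, so that $|\xi|_\infty\ge\theta\vartheta n$. Shifting the contour bounds the Fourier coefficient of $\psi\circ\tilde f$ at $\xi$ by

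$$\|\psi\|\exp\{-(\eta/\mu)(|\xi|_\infty-nD'e^\eta)\}\le\|\psi\|e^{-c|\xi|_\infty/\mu}.$$

The sum over these frequencies is at most $CL\mu^2e^{-cm/\mu}\|\psi\|$. This is $O(m^{-s})\|\psi\|$, since $L\le C\log^2m$ and $m/\mu$ is a positive power of $m$. □

*Step 3: expansion over frequency paths.* Write $\ell^-=\max(\ell-1,0)$. For $\psi$ of degree $n_\ell$, we have $\psi\circ f=\sum_{J\ge0}A_{\ell,J}\psi$, where

$$A_{\ell,0}\psi=S_{n_{\ell^-}}(\psi\circ f),\qquad A_{\ell,J}\psi=(S_{n_{\ell^-+J}}-S_{n_{\ell^-+J-1}})(\psi\circ f)\quad(J\ge1).$$

The function $A_{\ell,J}\psi$ has degree $n_{\ell^-+J}$ in the active variables. With $\delta=Cn_0^{1-\tau'}$, Lemma 1 gives

$$\|A_{\ell,0}\|\le1+\delta,\qquad\|A_{\ell,J}\|\le\delta\theta^{\tau'J}\quad(J\ge1).\tag{A.1}$$

Note that $p\delta\to0$.

Decompose the smooth function $\log P_2$ as $\sum_{J_0\ge0}G_{J_0}$, where $G_{J_0}$ has degree $n_{J_0}$ and norm at most $C\theta^{\tau'J_0}$. For $\mathbf J=(J_0,\dots,J_p)$, set $\ell_0=J_0$ and $\ell_j=\ell_{j-1}^-+J_j$. Define recursively

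$$G_{J_0,\dots,J_j}(x_1,\dots,x_j,v)=\big[A_{\ell_{j-1},J_j}G_{J_0,\dots,J_{j-1}}(x_1,\dots,x_{j-1},\cdot)\big](x_j,v).$$

Putting $v=1$ at the end gives $G=\sum_{\mathbf J}G_{\mathbf J}$. With $|\mathbf J|=\sum_jJ_j$, (A.1) implies

$$\sum_{\mathbf J}\theta^{-\tau|\mathbf J|}\|G_{\mathbf J}\|\le C(1+C\delta)^p\le C.\tag{A.2}$$

Keep the paths with $|\mathbf J|\le M=\lceil L/(\tau\log(1/\theta))\rceil$. There are at most $2^{M+p+1}$ of them, and the others contribute $O(e^{-L})$ by (A.2).

The recursion for $\ell_j$ gives

$$\ell_j=J_0+\dots+J_j-\#\{i<j:\ell_i>0\}.$$

On a retained path, the $k$th non-zero level is thus at most $M-k+1$. Hence $\sum_j\ell_j\le M(M+1)/2$, and

$$\log\prod_{j=0}^pn_{\ell_j}\le\frac{L^2}{2\tau^2\log(1/\theta)}+O(L^{3/2}).\tag{A.3}$$

*Step 4: counting terms.* In case (ii), use real trigonometric bases in $v$. Then $A_{\ell_{j-1},J_j}$ is a matrix of size $O(n_{\ell_j})\times O(n_{\ell_{j-1}})$ whose entries are measurable functions of $x_j$ alone. Multiplying out the matrices writes $G_{\mathbf J}$ as a sum of $\prod_jCn_{\ell_j}$ products.

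In case (i), $G_{\mathbf J}$ has degree $n_{\ell_j}$ in $x_j$, and we use the sparse-grid construction of Smolyak (1963). Let $E_{j,k}$ round $x_j$ down to a multiple of $2^{-k}/n_{\ell_j}$. Put $\Delta_{j,0}=E_{j,0}$ and $\Delta_{j,k}=E_{j,k}-E_{j,k-1}$. Bernstein's inequality, applied in each variable, gives

$$\|\Delta_{1,k_1}\cdots\Delta_{p,k_p}G_{\mathbf J}\|\le2^{-(k_1+\dots+k_p)}\|G_{\mathbf J}\|.$$

These pieces sum to $G_{\mathbf J}$. Dropping those with $\sum_jk_j>K$ costs at most $2^{-K/2}4^p\|G_{\mathbf J}\|$. By (A.2), some $K=O(L)$ makes the total cost $O(e^{-L})$. At most $2^{K+p}$ pieces remain for each path. On the cube, each is a step function with at most $2^K\prod_jCLn_{\ell_j}$ boxes.

In both cases we have error $O(e^{-L})$, with $\log N$ bounded by the right side of (A.3). Since $\theta$ can be taken arbitrarily close to $D$ and $\tau$ to $s$, the upper bounds follow.

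### A.2 A rank lemma

Let $K(y,z)$ have modulus one on a product probability space. With independent copies $y',z'$, put

$$Q(K)=\mathbb E\big[K(y,z)\overline{K(y',z)}\,\overline{K(y,z')}K(y',z')\big].$$

This is the sum of the fourth powers of the singular values of the kernel $K$, a standard tool for discrepancy bounds (see Babai et al., 1992).

**Lemma 2.** *Let $h(y,z)=\sum_{m=1}^Nu_m(y)w_m(z)$, with measurable complex factors.*

*(a) If $NQ(K)\le1/4$, then $\|K-h\|_2^2\ge1/2$.*

*(b) If $N^6Q(K)\le2^{-24}$, then $\|K-h\|_1\ge1/2$.*

*Proof.* We may assume that $h$ lies in the space under consideration. In a shortest representation of $h$, the factors are linear combinations of sections of $h$, so they have the same integrability.

(a) Let $\varsigma_i$ be the singular values in decreasing order. The Schmidt–Eckart–Young theorem and Cauchy–Schwarz give $\|K-h\|_2^2\ge1-\sum_{i\le N}\varsigma_i^2\ge1-\sqrt{NQ(K)}$.

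(b) We may assume $\|h\|_1\le2$. Choose the $u_m$ as an Auerbach basis of their span in $L^1$. Then $\|u_m\|_1=1$ and $|w_m(z)|\le\|h(\cdot,z)\|_1$. The sets

$$U=\Big\{y:\sum_m|u_m(y)|\le8N\Big\},\qquad V=\{z:\|h(\cdot,z)\|_1\le16\}$$

each have probability at least $7/8$. Also $\|u_m1_U\|_2^2\le8N$ and $\|w_m1_V\|_2^2\le32$. Since $\varsigma_1\le Q(K)^{1/4}$,

$$\|K-h\|_1\ge\big|\mathbb E[\overline K(K-h)1_{U\times V}]\big|\ge\tfrac34-16N^{3/2}Q(K)^{1/4}\ge\tfrac12.\qquad\square$$

### A.3 Lower bounds

*Construction.* Fix a smooth function $\zeta$ with bounded derivatives and $|\zeta'|\le1$ that is the identity near zero and satisfies $1\pm2\|\zeta\|\in I$. Let $\eta>0$ be small. Choose $R\ge1$ such that $\mathcal N(0,1-\eta)$ gives mass at least $1-\eta$ to $[-R,R]$, and let $\nu$ be this law conditioned on $[-R,R]$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to 1 on $[-R,R]$ and 0 outside $[-R-1,R+1]$, with derivative bounds independent of $R$. For large $\lambda$, define

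$$f(x,v)=\chi(x)\{1+a(x)+b(x)\zeta(v-1)\}+(1-\chi(x))\exp\{\tfrac D2\lambda^{-s}T_x(\lambda v)\}.\tag{A.4}$$

Here $T_x=\cos$ for $x\ge0$ and $T_x=\sin$ for $x<0$. The functions $a,b$ are chosen below, with $|a|\le(1-D)\eta$ and $0\le b\le D$ on the support of $\chi$.

Conditions (A1)–(A2) hold for $H\ge H_0(s,I)$. So does (A3) when $a$ is linear and $b$ is constant. Furthermore,

$$(|f(x,v)-1|-\eta)_+\le D(|v-1|-\eta)_+,$$

so every stationary solution has $|\sigma_t^2-1|\le\eta$. Comparing normal densities shows that the conditional law of each return dominates $(1-\eta)^2\nu$.

*Reduction to a product measure.* Now write $x_j=X_{t-1-j}$ for $0\le j\le p$, and condition on all earlier returns. This fixes $w=\sigma^2_{t-1-p}-1$ and all factors of $g$ at more distant lags. If $x_1,\dots,x_p\in[-R,R]$, then $\sigma_{t-1}^2=1+W$, where

$$W=\sum_{j=1}^pa(x_j)\prod_{1\le i<j}b(x_i)+w\prod_{i=1}^pb(x_i).$$

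For $x_0\in[R+1,R+2]$, the log-variances at $x_0$ and $-x_0$ are the real and imaginary parts of $\frac D2\lambda^{-s}e^{i\lambda(1+W)}$. The conditional density of the latest return is bounded below at both points. Moreover, $g(x_0,\cdot)+ig(-x_0,\cdot)$ is a complex combination of the same $N$ products in $x_1,\dots,x_p$. For $\mathcal G=\mathcal B_N$ or $\mathcal P_N$ we obtain

$$e(f,\mathcal G)\ge c(1-\eta)^p\lambda^{-s}\inf_{w,h}\|e^{i\lambda W}-h\|_{L^2(\nu^p)},\tag{A.5}$$

where $h$ ranges over sums of the corresponding type with complex coefficients.

*Case (i).* Take $b=D$ and $a(x)=\kappa x$, with $\kappa=(1-D)\eta/(R+1)$. Up to a constant of modulus one, $e^{i\lambda W}=\prod_je^{i\lambda_jx_j}$, where $\lambda_j=\lambda\kappa D^{j-1}$.

Let $J\subset[-R,R]$ be an interval. After rescaling $J$ to $[0,1]$, the density of $\nu(\cdot\mid J)$ is bounded above and below and has a bounded derivative, uniformly in $J$. Integration by parts gives $|\langle e^{i\xi x},q\rangle|\le C\|q\|_2/(\xi|J|)$ in $L^2(\nu(\cdot\mid J))$, for $\xi>0$ and polynomials $q$ of degree below $r$. Hence there is a constant $A$ such that $e^{i\xi x}$ has distance at least $1-\eta$ from these polynomials whenever $\xi|J|\ge A$.

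Let $p$ be the largest index with $2R\lambda_p\ge A$. Divide the $j$th copy of $[-R,R]$ into $m_j=\lfloor2R\lambda_j/A\rfloor$ equal intervals. Then

$$p=\frac{\log\lambda}{d}+O(1),\qquad\log\prod_jm_j=\frac{\log^2\lambda}{2d}+O(\log\lambda).$$

Call a cell *bad* if, for at least one product in $h$, every side of the cell contains a knot of the corresponding factor in its interior. There are at most $N(r+1)^p$ bad cells, each of mass at most $C^p/\prod_jm_j$. Their total mass is at most $1/2$ provided that

$$\log N\le\frac{\log^2\lambda}{2d}-C\log\lambda.\tag{A.6}$$

On any other cell, each product in $h$ has a factor that is a polynomial of degree below $r$. Let $\Pi_j$ be the orthogonal projection onto the complement of these polynomials on the $j$th side. Then $\bigotimes_j\Pi_j$ annihilates $h$, and it maps $e^{i\lambda W}$ to a function of conditional norm at least $(1-\eta)^p$. Under (A.6), the infimum in (A.5) is therefore at least $(1-\eta)^p/\sqrt2$.

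*Case (ii).* Put $\kappa=(1-D)\eta$ and $\theta=(1-\eta)D$. Since $\nu$ has no atoms, we can choose measurable $a,b$ that are independent under $\nu$ and uniform on $[-\kappa,\kappa]$ and $[\theta,D]$ respectively. Let $p=\lfloor\log\lambda/\log(1/\theta)\rfloor$. Regard $K=e^{i\lambda W}$ as a kernel in the odd coordinates $y$ and the even coordinates $z$. Write $a_j=a(x_j)$ and $b_j=b(x_j)$.

In the phase defining $Q(K)$, the unprimed variable $a_j$, $j\ge2$, has coefficient $\lambda(b_1\cdots b_{j-1}-\Gamma_j)$. Here $\Gamma_j$ is the same product with $b_{j-1},b_{j-3},\dots$ replaced by their independent copies. Integrating out $a_2,\dots,a_p$ gives

$$Q(K)\le\mathbb E\prod_{j=2}^p\min\Big\{1,\frac1{\kappa\lambda|b_1\cdots b_{j-1}-\Gamma_j|}\Big\}.$$

Neither $\Gamma_j$ nor any factor with index below $j$ involves $b_{j-1}$. For $b$ uniform on $[\theta,D]$ and $t>0$,

$$\sup_u\mathbb E\min\{1,(t|b-u|)^{-1}\}\le C\log(2+t)/t.$$

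We integrate successively over $b_{p-1},\dots,b_1$, using $b_1\cdots b_{j-2}\ge\theta^{j-2}$. This yields

$$Q(K)\le\prod_{j=2}^p\frac{C\log\lambda}{\lambda\theta^{j-2}}.$$

By Lemma 2(a), the infimum in (A.5) is at least $1/\sqrt2$ provided that

$$\log N\le\frac{\log^2\lambda}{2\log(1/\theta)}-C\log\lambda\,\log\log\lambda.\tag{A.7}$$

*Conclusion.* For given $N$, condition (A.6) or (A.7) can be met with $\log\lambda=(1+O(\eta)+o(1))\sqrt{2d\log N}$. Then (A.5) is at least $c\lambda^{-s-O(\eta)}$. The constants in $O(\eta)$ depend only on $D$. Letting $N\to\infty$ and then $\eta\downarrow0$ proves Theorem 1. □

## B Proof of Proposition 1

First take the link (A.4) of case (i), with a fixed large $\lambda$. When the latest $p+1$ returns lie in $[-R,R]$, the derivative of $\log\sigma_t^2$ with respect to $X_{t-p-1}$ is at least $cD^p$. Elements of $\mathcal S$ do not depend on this return. Comparison with $\nu^{p+1}$, as above, gives $e(f,\mathcal S)\ge c((1-\eta)D)^p$.

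Next take $f(x,v)=\exp\{c\lambda^{-s}\cos(\lambda x)\}$, with $c$ small and $\lambda=4\pi(k+r)$. Given the earlier returns, $X_{t-1}$ has a density bounded below on $[0,1]$, and each $g\in\mathcal S$ is a spline in $X_{t-1}$ with at most $k+r$ knots. It is a polynomial of degree below $r$ on at least half of the $2(k+r)$ periods of the cosine in $[0,1]$. Hence $e(f,\mathcal S)\ge ck^{-s}$.

Together these bounds give

$$-\log\sup_fe(f,\mathcal S)\le\min\{(d+O(\eta))p,\ s\log k\}+C\le\sqrt{s(d+O(\eta))\log N}+C,$$

and $\eta$ is arbitrary. □

## C Proof of Theorem 2

### C.1 Upper bounds

For part (i) we use exponential sums, a standard device in tensor approximation (see Braess and Hackbusch, 2005). Let $h_v(\tau)=\exp(-e^\tau)-\exp(-ve^\tau)$. Its integral is $\log v$. Its Fourier transform at $\xi\ne0$ is $\Gamma(-i\xi)(1-v^{i\xi})$, which is $O(e^{-|\xi|})$ for $|\xi|\ge1$. For $v\ge\min(\omega,1)$ we also have $|h_v(\tau)|\le C\sqrt v\,e^{-|\tau|/2}$. Poisson summation and truncation give

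$$\Big|\log v-n^{-1/2}\sum_{|k|\le n}h_v(k/\sqrt n)\Big|\le C\sqrt v\,e^{-\sqrt n/2}.\tag{C.1}$$

If $\gamma=0$, then $\sigma_t^2=v_*+\alpha\sum_j\beta^{j-1}X_{t-j}^2$. Each $\exp(-\sigma_t^2e^\tau)$ is then a bounded limit of products. Taking $v=\sigma_t^2$ in (C.1) proves (i), with $N=2n+2$.

For the upper bound in (ii), put $\epsilon=e^{-L}$ and $p=\lceil2L/d\rceil$. Run the recursion from the value 1 over the last $p$ returns. After each step, round to the nearest point of an $\epsilon$-grid of $[\omega e^{-|\gamma|},1/\epsilon]$. As in Appendix A.1, the logarithm of the result is a sum of $(C\epsilon^{-2})^p=e^{O(L^2)}$ products.

Its error is $O(\epsilon)$ unless one of $\sigma_t^2,\dots,\sigma_{t-p}^2$ exceeds $1/\epsilon$, which has probability $O(L\epsilon)$. The fourth moment of the error is $O(L^4)$. By Cauchy–Schwarz, the root mean squared error is $O(\epsilon^{1/5})$, which gives the stated bound.

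### C.2 The lower bound

Write $f=f_\gamma$. We first take $g_0=0$. We parametrize a positive return $x$ by $\omega+\alpha x^2\in(\omega,\infty)$. A positive return with parameter $z$ sends the variance $v$ to $z+\beta v$.

*Step 1: a cycle with varying persistence.* Choose $v^\circ\in(\max(t_0,v_*),t_1)$. As $y\uparrow0$,

$$\partial_vf(y,v^\circ)=\beta+\gamma B(y)\{\beta\tilde B(v^\circ)+(\omega+\beta v^\circ)\tilde B'(v^\circ)+o(1)\}.$$

The expression in braces has a positive limit. Thus $\partial_vf(\cdot,v^\circ)$ is not constant on any interval $(-\epsilon,0)$. Also $\omega+\beta f(0,v^\circ)<v^\circ$, because $v^\circ>v_*$.

Put $F=\beta f$. We can therefore choose $y^\circ<0$, in the last polynomial piece of $B$, such that $F_v>0$ and $F_{yv}\ne0$ at $(y^\circ,v^\circ)$, and

$$z^\circ:=v^\circ-F(y^\circ,v^\circ)>\omega.$$

Moreover $u^\circ:=t_1-\beta v^\circ>\omega$.

Choose small compact intervals $\mathcal U,\mathcal V,\mathcal Y,\mathcal Z$, in this order, centred at $u^\circ,v^\circ,y^\circ,z^\circ$. We take $\mathcal U,\mathcal Z\subset(\omega,\infty)$ and $\mathcal Y\subset(-\infty,0)$, and require the following.

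- $\mathcal U+\beta\mathcal V\subset(t_0,t_2)$, and $t_1-\beta\mathcal V$ lies in the interior of $\mathcal U$.
- On $\mathcal Y\times\mathcal V$, the function $F$ is smooth, $c\le F_v<1$ and $|F_{yv}|\ge c$.
- $z+F(y,v)\in\mathcal V$ for all $(y,z,v)\in\mathcal Y\times\mathcal Z\times\mathcal V$.

The last requirement can be met because $F$ is a contraction in $v$. Finally, let $\mathcal X$ be a non-degenerate compact interval on which $B>0$.

The event $\{\sigma_t^2\in\mathcal V\}$ has positive probability. From any state, a run of small positive returns brings the variance below $v^\circ$, and one further positive return can take it into $\mathcal V$.

*Step 2: extracting a frequency from the kink.* Let $q\ge2$. Condition on the returns before time $t-2q-2$, on the event $v_{q+1}:=\sigma^2_{t-2q-2}\in\mathcal V$. Denote the next returns, in time order and in the above parametrization, by

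$$y_q,z_q,\dots,y_1,z_1,u,x.$$

Restrict them to the box $y_j\in\mathcal Y$, $z_j\in\mathcal Z$, $u\in\mathcal U$, $x\in\mathcal X$. There all variances stay in a fixed compact subset of $(0,\infty)$, so the conditional law dominates $c^q$ times the uniform law on the box. Put $v_j=z_j+F(y_j,v_{j+1})$ and $W(y,z)=v_1$. Then $\log\sigma_t^2=\log f(x,u+\beta W)$.

On $(t_0,t_2)$, the function $\log f(x,\cdot)$ is continuous and is smooth on either side of $t_1$. Its derivative jumps at $t_1$ by

$$\Lambda(x)=-\gamma B(x)\{(t_1-t_0)^{-1}+(t_2-t_1)^{-1}\},$$

which is bounded away from zero on $\mathcal X$. Let $\chi$ be smooth, supported in $\mathcal U$, and equal to 1 on $t_1-\beta\mathcal V$. Three integrations by parts give, uniformly on the box,

$$\int\log f(x,u+\beta W)\,\chi(u)e^{-i\lambda u}\,du=-\Lambda(x)\lambda^{-2}e^{-i\lambda t_1}e^{i\lambda\beta W}+O(\lambda^{-3}).\tag{C.2}$$

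We may assume that $g$ is integrable on the box. For fixed $x$, the same integral maps $g$ to a sum of $N$ products of a function of $y$ and a function of $z$. If individual factors in $u$ are not integrable, extend the integral linearly to their span. It follows that

$$\mathbb E|\log\sigma_t^2-g|\ge c^q\lambda^{-2}\Big(\inf_{v_{q+1},h}\|e^{i\lambda\beta W}-h\|_1-C/\lambda\Big),\tag{C.3}$$

where $h$ is as in Lemma 2 and the norm refers to the uniform law on $\mathcal Y^q\times\mathcal Z^q$.

*Step 3: the rank bound.* Take $q=\lfloor c_1\log\lambda\rfloor$, with $c_1>0$ small. Divide $\mathcal Z^q$ into equal cubes of side $\rho\in[\frac12\lambda^{-2/3},\lambda^{-2/3}]$. Fix one cube, with centre $z^*$. At $z=z^*$,

$$\xi_j(y):=\frac{\partial W}{\partial z_j}=\prod_{i<j}b_i,\qquad b_i=F_v(y_i,v_{i+1})\in[c,1].$$

All second derivatives of $W$ in $z$ are $O(q)$. On the cube, $e^{i\lambda\beta W}$ therefore differs by $O(\lambda q^3\rho^2)=o(1)$ from

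$$K(y,z)=\exp\{i\lambda\beta[W(y,z^*)+\xi(y)\cdot(z-z^*)]\}.$$

Integration over $z$ and $z'$ gives

$$Q(K)=\mathbb E\prod_{j=2}^q\operatorname{sinc}^2\{\lambda\beta\rho(\xi_j(y)-\xi_j(y'))/2\}.$$

At $z=z^*$, the value $v_{i+1}$ depends only on $y_{i+1},\dots,y_q$. Given these variables, $b_i$ has a density bounded by $C$, since $|F_{yv}|\ge c$. Thus $(b_1,\dots,b_{q-1})$ has a joint density bounded by $C^q$.

The map from this vector to $(\xi_2,\dots,\xi_q)$ is injective and triangular, with Jacobian at least $c^{q^2}$. The density of $(\xi_2,\dots,\xi_q)$ is consequently at most $C^{q^2}$. Since $\operatorname{sinc}^2$ is integrable,

$$Q(K)\le C^{q^2}\lambda^{-(q-1)/3}\le\exp(-c\log^2\lambda),$$

if $c_1$ is small enough and $\lambda$ is large.

For $\log N\le c_2\log^2\lambda$ with $c_2$ small, Lemma 2(b) applies on every cube. Averaging over the cubes shows that the infimum in (C.3) is at least $1/2-o(1)$. Hence the right side of (C.3) is at least $\lambda^{-C}$. Choosing $\log\lambda$ as a sufficiently large constant times $\sqrt{\log N}$ proves (4.2) for $g_0=0$.

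*Step 4: the parametric start.* On the box of Step 2, all squared returns lie between two fixed positive constants. Given the earlier returns, $e^{g_0}$ is additive in the returns of the box, and the ratio of its maximum to its minimum is bounded independently of its coefficients. Apply (C.1) to $e^{g_0}$ divided by its minimum. This approximates $g_0$ within $\lambda^{-3}$, uniformly on the box, by $O(\log^2\lambda)$ products. The error is absorbed in the remainder of (C.2), and Step 3 applies with $N+O(\log^2\lambda)$ in place of $N$. □
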